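# Optimal Gain Exponents of Linear Distributed Observers for Cooperative Output Regulation with Unknown Network Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exponential order of the gain that a linear distributed observer needs in order to track an exponentially unstable leader over a fixed but unknown directed network. The network has $N$ followers, all reachable from the leader, and the upper bound on its in-degrees is $\rho\ge2$ times the lower bound on its edge weights. The observers contain a model of the leader, are diffusively coupled, and have coefficients independent of the graph. They may have any finite order and be time-varying. Static coupling needs a gain of order $\rho^N$. If all followers run the same observer, the optimal gain is $\rho^{7N/12+O(1)}$. It is attained by an explicit time-invariant observer of polynomial order that transmits no additional signals. If the observer may depend on the follower's label, the optimal gain is $\rho^{N/2+o(N)}$ for fixed $\rho\ge4$. The exponent $7/12$ comes from a staircase law for the arguments of small Laplacian eigenvalues. It also gives the optimal speed of polynomial consensus filters on these networks and improves data-driven cooperative output regulation with exact data.

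**Index Terms.** Cooperative output regulation, distributed observer, unknown network topology, Laplacian eigenvalue, harmonic measure.

## I. INTRODUCTION

A standard route to cooperative output regulation is to let every follower reconstruct the state of the leader by a distributed observer [1]. If the leader grows at rate $\alpha>0$, the coupling gain of this observer must exceed $\alpha$ divided by the smallest real part of a nonzero Laplacian eigenvalue. The design therefore depends on a global property of the network.

Ren, Hao, Sun, Wang and Chen [2] asked how to choose the gain when only the number $N$ of followers and bounds on the weights are known. With $\rho$ denoting the ratio of these bounds, they showed that a normalized gain above $\alpha N2^{N-1}\rho^N$ suffices. An earlier estimate, with factorial growth, is in [3]. Recent linear designs also rest on eigenvalue bounds, both in data-driven regulation [4] and over undirected switching networks [5]. Adaptive protocols such as [6] avoid these bounds but are nonlinear. These works leave open whether the exponential gain is caused by static coupling or is forced on every linear design.

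Dynamic compensation is known to help when the eigenvalues lie in a prescribed region. The design is then a gain-phase margin problem [7], [8], whose discrete-time counterpart is governed by a Green function [9]. For a real interval, one memory slot gives a square-root improvement and further memory gives nothing [10]. For directed networks with bounded weights, however, the region itself has to be found. The sector of Dmitriev and Dynkin [11] ignores the weight bounds. Other localization results use cycle data [12] or a given family of chains with rare transitions [13].

This paper answers the question for the linear observers of Definition 1. The contributions are as follows.

- **The eigenvalue region.** For $k\ge2$, the largest argument of an eigenvalue with modulus between $\rho^{-N/k}$ and $\rho^{-N/(k+1)}$ is $\pi/2-\pi/k$, up to explicit errors that are small away from the ends of this range (Theorem 1).
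- **Identical followers.** For $\rho\ge2$, the optimal gain is $\alpha\rho^{7N/12+O(1)}$, apart from the norm of the leader matrix. The lower bound holds for every order and every time dependence (Theorem 2). It is attained by adding $O(N^2\ln\rho)$ lead-lag sections to the standard observer (Theorem 3).
- **Labeled followers.** For fixed $\rho\ge4$, labels lower the exponent from $7/12$ to exactly $1/2$ (Theorems 4 and 5). In particular, no observer in the class escapes exponential growth.

Section II collects the tools, and Section III states the problem. Section IV proves the results. Section V gives two illustrations, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

The Euclidean norm and its induced norm are $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm and its induced norm. Inequalities between vectors or matrices are entrywise. The vector of ones is $\mathbf 1$, the unit vectors are $\mathbf e_i$, and $x_+=\max\{x,0\}$. The symbol $1_A$ denotes an indicator. The letter $c$ denotes positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute.

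### B. Graph Theory

Node $0$ is the leader and nodes $1,\dots,N$ are followers. Follower $i$ *listens to* node $j\neq i$ if $a_{ij}>0$, which gives an edge from $j$ to $i$. Let $H$ be the follower block of the Laplacian $\mathcal L$, so that $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$.

A graph is *admissible* if every follower is reachable from the leader and all nonzero entries of $\mathcal L$ have modulus in $[\varepsilon_1,\varepsilon_2]$. This is the class considered in [2]. The weights are scaled so that $\varepsilon_2=1$, and
$$\varepsilon=\varepsilon_1,\qquad \rho=1/\varepsilon,\qquad \Lambda=N\ln\rho,\qquad P=I-H .$$
The matrix $P$ is nonnegative with row sums at most one, that is, substochastic. Throughout, $N\ge2$ and $\rho\ge2$. For $\rho<2$, every admissible graph is a tree.

Let $\Sigma$ be the compact set of all eigenvalues of $H$ over all admissible graphs. It contains $[1/2,1]$, as star graphs show.

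**Lemma 1** (see [11]). *Let $k\ge2$. If $z\ne1$ is an eigenvalue of a $k\times k$ stochastic matrix, then $|\arg(1-z)|\le\pi/2-\pi/k$. The same holds if multiplication by $z$ maps a nondegenerate convex polygon with at most $k$ vertices into itself.*

**Lemma 2.** *Consider an admissible graph.*

*(a) Split the followers into sets $\mathcal B$ and $\mathcal C$. Suppose every follower is reachable from $\mathcal B\cup\{0\}$ along at most $m$ edges. Then*
$$H_{\mathcal{CC}}^{-1}=\sum_{j\ge0}P_{\mathcal{CC}}^j,\qquad \|H_{\mathcal{CC}}^{-1}\|_\infty\le2\rho^m,\qquad \|P_{\mathcal{CC}}^j\|_\infty\le2(1-\varepsilon^m/2)^j .$$

*(b) For every $k\ge1$, there is such a set $\mathcal B$ with $|\mathcal B|\le k$ and $m=\lfloor N/(k+1)\rfloor$.*

*(c) $\varepsilon^N/2\le\min_{\lambda\in\Sigma}\operatorname{Re}\lambda\le\varepsilon^N$.*

*Proof.* (a) Let $d_i$ be the distance from $\mathcal B\cup\{0\}$ to $i$, and put $x_i=1-\varepsilon^{d_i}$. For $i\in\mathcal C$, row $i$ of $I-\mathcal L$ is a probability vector with mass at least $\varepsilon$ on a node at distance $d_i-1$. Hence
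$$(Px)_i\le\varepsilon(1-\varepsilon^{d_i-1})+(1-\varepsilon)(1-\varepsilon^m)\le x_i-\varepsilon^m/2 .$$
The claims follow by iteration, since $x_i\in[1/2,1]$ on $\mathcal C$ and $x_i=0$ elsewhere.

(b) This is the usual distance-domination argument (cf. [14]). Group the followers by their distance from the leader modulo $m+1$. The smallest group has at most $N/(m+1)<k+1$ members. Going backward along a shortest path, one meets this group or the leader within $m$ steps.

(c) Part (a) with $\mathcal B=\emptyset$ and $m=N$ gives $|1-\lambda|\le1-\varepsilon^N/2$. Conversely, let $i$ listen to $i-1$ with weight $\varepsilon$ and, if $i<N$, to $N$ with weight $1-\varepsilon$. The vector $x_i=1-\varepsilon^i$ satisfies $Hx=(1-\varepsilon)\varepsilon^N\mathbf 1\le\varepsilon^Nx$. The Perron root of $P$ is thus at least $1-\varepsilon^N$. ∎

### C. Harmonic Measure

A *test set* is a nonempty finite union $\mathcal E$ of compact connected sets, none a single point, contained in $\{|1-\lambda|<1\}$. Let $\Omega$ be the component of $\{|\lambda|<3\}\setminus\mathcal E$ that contains $0$. It is regular for the Dirichlet problem. Let $\omega$ be its harmonic measure at $0$, and let $\omega_{\mathcal E}<1$ be the mass of the circle $|\lambda|=3$.

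Two standard facts will be used [15]. First, every entire vector function $f$ satisfies
$$\ln\|f(0)\|\le\int_{\partial\Omega}\ln\|f\|\,d\omega. \tag{1}$$
Second, by Bernstein's lemma, a polynomial of degree $n$ that is bounded by $1$ on $[1/2,1]$ is bounded by $c^n$ on $|\lambda|\le3$.

If the circle $|\lambda|=e^{-y}$ meets $\mathcal E$, let $\pi/\beta(y)$ be the angular length of its longest arc disjoint from $\mathcal E$. Then $\beta(y)\in[1/2,1]$. Otherwise put $\beta(y)=0$. The next lemma is Carleman's estimate [16, Appendix G], proved here in the form needed.

**Lemma 3.** *If $Y\ge0$ and $\beta>0$ on $[Y,Y+1]$, then $\omega_{\mathcal E}\le2\exp(-\int_0^Y\beta\,dy)$.*

*Proof.* The harmonic measure of the outer circle, extended by zero outside $\Omega$, is continuous and subharmonic in $|\lambda|<3$. Mollify it and subtract a small constant. This gives a smooth subharmonic function $w\le1$ on $|\lambda|<5/2$ that is negative on $\mathcal E$, with $w(0)>0$ arbitrarily close to $\omega_{\mathcal E}$.

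Write $\lambda=e^{x+\mathrm i\theta}$ and $I(x)=\int_0^{2\pi}w_+^2\,d\theta$. The function $I$ is nondecreasing, has a locally Lipschitz derivative, and is at least $2\pi w(0)^2$. Use $w_{xx}\ge-w_{\theta\theta}$, integrate by parts, and apply Wirtinger's inequality on each arc where $w>0$. With $\beta=\beta(-x)$, this gives almost everywhere
$$I''\ge2\int_{w>0}(w_x^2+w_\theta^2)\,d\theta\ge2\int_{w>0}(w_x^2+\beta^2w^2)\,d\theta\ge\max\{2\beta I',\,2\beta^2I\}.$$
The second bound yields $I'(-Y)\ge\pi w(0)^2$. The first then yields $I'(0)\ge\pi w(0)^2\exp(2\int_0^Y\beta)$. By convexity, $I'(0)\ln2\le I(\ln2)\le2\pi$. ∎

## III. PROBLEM FORMULATION

The leader and the followers are
$$\dot v=Sv,\qquad \dot x_i=A_ix_i+B_iu_i+E_iv,\qquad e_i=C_ix_i+D_iu_i+F_iv, \tag{2}$$
where $v\in\mathbb R^q$ and $e_i$ is the tracking error. The following assumptions hold throughout.

**Assumption 1.** The matrix $S$ is known, and the largest real part $\alpha$ of its eigenvalues is positive.

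**Assumption 2.** The graph is fixed and admissible. Only $N$ and the weight bounds are known.

The controller in [1], [2] is $u_i=K_{1i}x_i+K_{2i}\eta_i$, with
$$\dot\eta_i=S\eta_i+\mu\zeta_i,\qquad \zeta_i=\sum_{j=0}^Na_{ij}(\eta_j-\eta_i),\qquad \eta_0=v. \tag{3}$$
The estimates $\eta_i$ converge to $v$ on every admissible graph exactly when $\mu\min_\Sigma\operatorname{Re}\lambda>\alpha$. By Lemma 2(c), the threshold for $\mu$ lies between $\alpha\rho^N$ and $2\alpha\rho^N$. Any substantial improvement therefore needs a different observer.

**Definition 1.** A *linear observer* is a system of any finite order
$$\dot\xi_i=\Phi_i(t)\xi_i+\Psi_i(t)\sum_{j=0}^Na_{ij}(\xi_j-\xi_i),\qquad \eta_i=R\xi_i,\qquad \xi_0=Jv. \tag{4}$$
Its coefficients are piecewise continuous, do not depend on the graph, and satisfy $RJ=I$ and $\Phi_i(t)J=JS$. Its *gain* is
$$M=\sup_{i,t}\big(\|\Phi_i(t)\|+\|\Psi_i(t)\|\big).$$
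It is *valid* if $\eta_i-v\to0$ for all $i$, all initial states and all admissible graphs. It is *uniform* if $\Phi_i$ and $\Psi_i$ do not depend on $i$.

**Remark 1.** The conditions on $J$ say that an observer that starts exact stays exact. Both matrices are counted in $M$, because a large coupling could otherwise be hidden in $\Phi_i$. Observer (3) is uniform, with gain $\|S\|+\mu$.

The errors $\tilde\xi_i=\xi_i-Jv$ obey
$$\dot{\tilde\xi}_i=\Phi_i\tilde\xi_i-\Psi_i\sum_{j\ge1}H_{ij}\tilde\xi_j. \tag{5}$$

**Problem 1.** Find the infimum $M_{\rm u}$ of the gain over valid uniform observers.

**Problem 2.** Find the infimum $M_{\rm l}$ of the gain over all valid observers, whose coefficients may depend on the label $i$.

## IV. MAIN RESULT

It will be shown that
$$\alpha\rho^{7N/12-c}\le M_{\rm u}\le\|S\|+\alpha\rho^{7N/12+c}$$
and, for fixed $\rho\ge4$ as $N\to\infty$, that
$$\tfrac1{20}\alpha\rho^{(N-1)/2}\le M_{\rm l}\le\|S\|+\alpha\rho^{N/2+o(N)}.$$

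### A. Eigenvalues of an Unknown Network

A group of $m$ followers can delay information for a time of order $\rho^m$. A slow oscillation has to circulate among several such groups, which must share the $N$ followers. The following theorem makes this precise.

**Theorem 1.** *There is an absolute constant $c_0$ with the following properties.*

*(a) Every $\lambda=re^{\mathrm i\theta}\in\Sigma$ satisfies $|\theta|\le\pi/2-\pi/(N+1)$ and, for every $k\ge2$,*
$$|\theta|\le\frac\pi2-\frac\pi k+c_0\big(r\rho^{N/(k+1)}\big)^{1/2}. \tag{6}$$

*(b) For $k\ge1$ and $r>0$, put*
$$\delta_k(r)=k\rho^4\Big(r^{1/2}+\big(r\rho^{N/k}\big)^{-1/2}\Big).$$
*There is a test set $\mathcal E$ with $[1/2,1]\subseteq\mathcal E\subseteq\Sigma$ such that, whenever $\delta_k(r)\le1/c_0$, it contains points $re^{\pm\mathrm i\theta}$ with $\theta\ge\pi/2-\pi/k-c_0\delta_k(r)$.*

*Proof of (a).* The first bound is Lemma 1 applied to $I-\mathcal L$.

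For (6), take $\mathcal B$ and $m$ from Lemma 2(b), and put $\delta=2r\rho^m$. One may assume that $\theta>0$ and that $\delta$ is below a small absolute constant. Let $Hx=\lambda x$ with $\|x\|_\infty=1$. Then
$$x_{\mathcal C}=-H_{\mathcal{CC}}^{-1}H_{\mathcal{CB}}x_{\mathcal B}+\lambda H_{\mathcal{CC}}^{-1}x_{\mathcal C}.$$
The matrix $-H_{\mathcal{CC}}^{-1}H_{\mathcal{CB}}$ is substochastic because $H\mathbf 1\ge0$. By Lemma 2(a), there is therefore a substochastic matrix $W$ with
$$\|x-Wx_{\mathcal B}\|_\infty\le\delta. \tag{7}$$
In particular, $\mathcal B\ne\emptyset$ and $\|x_{\mathcal B}\|_\infty\ge1/2$. Moreover, $e^{-tH}$ is substochastic for $t\ge0$, and $e^{-tH}x=e^{-\lambda t}x$.

*Case $k=2$.* Take $t=1/r$ and $z=e^{-\lambda t}$, so that $|\operatorname{Im}z|\ge c\theta$. By (7), there is a substochastic matrix $Q$ of order at most two with $\|(zI-Q)x_{\mathcal B}\|_\infty\le\delta$. The eigenvalues of $Q$ are real, so $|\det(zI-Q)|\ge(\operatorname{Im}z)^2$. The adjugate of $zI-Q$ has maximum norm at most $3$. Hence $(\operatorname{Im}z)^2\le6\delta$, which gives (6).

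*Case $k\ge3$.* One may assume $\theta\ge\pi/6$. Let $\mathcal K$ be the convex hull of $0$ and all $x_i$. Let $\mathcal K_{\mathcal B}$ be the convex hull of $0$ and the $x_i$ with $i\in\mathcal B$. Since $e^{-\lambda t}\mathcal K\subseteq\mathcal K$, the set $\mathcal K$ contains a spiral starting on the unit circle. It therefore contains the disc of radius $r_0=e^{-2\pi\sqrt3}$ about $0$.

By (7), the support functions of the two polygons differ by at most $\delta$. Thus $(1-\delta/r_0)\mathcal K\subseteq\mathcal K_{\mathcal B}$. It follows that $0$ is interior to $\mathcal K_{\mathcal B}$, so this polygon has at most $k$ vertices. It is mapped into itself by $z=(1-\delta/r_0)e^{-\lambda t}$. For $t=\sqrt\delta/r$, one has $1-z=\sqrt\delta\,e^{\mathrm i\theta}+O(\delta)$. Lemma 1 gives $\theta\le\pi/2-\pi/k+O(\sqrt\delta)$. ∎

*Proof of (b).* Since $\delta_1\le\delta_2$, the case $k=2$ follows from $k=1$. Put $n=\lfloor N/k\rfloor-7$, and take $1\le m\le n$, $d\in\{2,\dots,6\}$ and $a\in[\varepsilon,1]$.

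For $k\ge3$, arrange $k$ groups in a cycle. Each consists of $d$ relay nodes and $n$ ladder nodes, connected as follows.

- Each relay listens with weight $a$ to the next relay. The last relay listens to the first ladder node.
- Ladder node $j$ listens with weight $\varepsilon$ to ladder node $j+1$, or to the leader if $j=n$.
- Ladder node $j$ also listens with weight $1-\varepsilon$ to a first relay: that of its own group if $j\le m$, and that of the next group if $j>m$.

Unused followers listen to the leader with weight $1$. This graph is admissible.

Let $\varpi=e^{2\pi\mathrm i/k}$. Seek an eigenvector that equals $1$ at the first relay of one group and is multiplied by $\varpi$ from each group to the next. The relay equations give the value $(1-\lambda/a)^d$ at the first ladder node. The ladder equations give, with $\nu=\varepsilon/(1-\lambda)$, the value
$$\frac{1-\varepsilon}{1-\varepsilon-\lambda}\big[1-\nu^m+\varpi(\nu^m-\nu^n)\big].$$
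Hence every root with $|\lambda|<1/2$ of
$$1-\Big(1-\frac\lambda a\Big)^d\Big(1-\frac\lambda{1-\varepsilon}\Big)=(1-\varpi)\nu^m+\varpi\nu^n \tag{8}$$
belongs to $\Sigma$. For $k=1$, use one group with only $m$ ladder nodes. This gives (8) with $\varpi=0$.

Put
$$\tau=\frac da+\frac1{1-\varepsilon}\ge3,\qquad \lambda_0=\frac{(1-\varpi)\varepsilon^m}{\tau},\qquad \delta=m\varepsilon^m+k\varepsilon^{(n-m)/2}.$$
Suppose $\delta$ is below a small absolute constant. On the disc $|\lambda-\lambda_0|\le|\lambda_0|/2$, one has $\tau|\lambda|\le3\varepsilon^m$ and $|\nu|\le\sqrt\varepsilon$. The left side of (8) is $\tau\lambda+O(\delta\tau|\lambda_0|)$. Since $|1-\varpi|\ge1/k$, the right side is $\tau\lambda_0+O(\delta\tau|\lambda_0|)$. By Rouché's theorem, the disc contains exactly one root. It depends continuously on $a$ and equals
$$\lambda=\lambda_0(1+O(\delta)). \tag{9}$$
Let $\mathcal E$ consist of $[1/2,1]$, the finitely many curves traced by these roots as $a$ varies, and their conjugates.

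Given $r$, choose the integer $m$ for which $\tau_0=|1-\varpi|\varepsilon^m/r$ lies in $[5,5\rho)$. Then $r\le\varepsilon^m\le5k\rho r$ and $\varepsilon^{n-m}\le\rho^8/(r\rho^{N/k})$. If $\delta_k(r)$ is small, these bounds give $1\le m\le n$ and $\delta=O(\delta_k(r))$.

For fixed $d$, the number $\tau$ ranges over $[d+\frac1{1-\varepsilon},\,d\rho+\frac1{1-\varepsilon}]$. These five intervals cover $[4,6\rho]$, and consecutive ones overlap by a ratio of at least $6/5$. One of them therefore contains $[\tau_0/1.05,\,1.05\tau_0]$. By (9) and continuity, some root has modulus exactly $r$. Finally, $|\arg\lambda_0|=\pi/2-\pi/k$ for $k\ge3$. ∎

### B. Uniform Observers

#### 1) The lower bound

The next lemma transfers the instability of a network without a leader to admissible networks.

**Lemma 4.** *Let $H(\lambda)=H_0+\lambda H_1$ be a square matrix with $H_0\mathbf 1=0$ and $\|H(\lambda)\|_\infty\le5$ for $|\lambda|\le3$. Let $\mathcal E$ be a test set. Suppose that, for each $\lambda\in\mathcal E$, all solutions of (5) with $H=H(\lambda)$ satisfy $R\tilde\xi_1\to0$. Then $M\ge\alpha/(5\omega_{\mathcal E})$.*

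*Proof.* Let $v(0)$ be a unit complex eigenvector of $S$ with $\|v(t)\|=e^{\alpha t}$. Start all $\tilde\xi_i$ at $Jv(0)$, and put $f_t(\lambda)=R\tilde\xi_1(t)$. This function is entire. At $\lambda=0$, the solution is $\tilde\xi_i=Jv(t)$, so $f_t(0)=v(t)$. For $|\lambda|\le3$, one has $\|f_t\|\le\|R\|\|J\|e^{5Mt}$. By (1),
$$\alpha\le\int_{\partial\Omega}t^{-1}\big(\ln\|f_t\|\big)_+\,d\omega .$$
For $t\ge1$, the integrand is uniformly bounded. It tends to zero on $\mathcal E$, and its upper limit is at most $5M$ on the outer circle. The reverse Fatou lemma gives $\alpha\le5M\omega_{\mathcal E}$. ∎

**Theorem 2.** *Every valid uniform observer has gain $M\ge\alpha\rho^{7N/12-c}$.*

*Proof.* If $Hx=\lambda x$ and $\dot\xi=(\Phi-\lambda\Psi)\xi$, then $x\otimes\xi$ solves (5). Lemma 4 thus applies to the scalar $H(\lambda)=\lambda$ and the set $\mathcal E$ of Theorem 1(b). It remains to prove
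$$\omega_{\mathcal E}\le\rho^{-7N/12+c}. \tag{10}$$

Put $\beta_0=0$, $\beta_1=1/2$, and $\beta_k=k/(k+2)$ for $k\ge2$. A circle carrying the points $re^{\pm\mathrm i\theta}$ of $\mathcal E$, with $0\le\theta\le\pi/2$, has no free arc longer than $2\pi-2\theta$. Theorem 1(b) therefore gives
$$\beta(y)\ge\beta_k-c\,\delta_k(e^{-y})$$
for all $k\ge1$ and all $y$. The inequality is trivial when $\delta_k>1/c_0$.

Let $h_k=6\ln k+8\ln\rho$ and $\mathcal J_k=[h_k,\Lambda/k-h_k]$. These intervals are nested and eventually empty. One has
$$\delta_k(e^{-y})=k^{-2}\big(e^{-(y-h_k)/2}+e^{-(\Lambda/k-h_k-y)/2}\big),$$
so its integral over $\mathcal J_k$ is at most $4k^{-2}$. Use the $k$-th inequality on $\mathcal J_k\setminus\mathcal J_{k+1}$ and sum by parts:
$$\int_0^\Lambda\beta\,dy\ge\sum_{k\ge1}(\beta_k-\beta_{k-1})\Big(\frac\Lambda k-2h_k\Big)-c\ge\frac7{12}\Lambda-c\ln\rho .$$
The last step uses
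$$\sum_{k\ge1}\frac{\beta_k-\beta_{k-1}}k=\frac12+\sum_{k\ge3}\frac2{k(k+1)(k+2)}=\frac7{12}.$$

Take $Y=\Lambda-c_1\ln\rho$ with $c_1$ a large absolute constant. If $N\ge2c_1$, then $\delta_1(e^{-y})\le1/c_0$ on $[Y,Y+1]$, and Lemma 3 gives (10). If $N<2c_1$, then (10) follows from $\omega_{\mathcal E}<1$. ∎

**Remark 2.** For time-invariant uniform observers, the bound is independent of the realization. Suppose all closed-loop poles, over all admissible graphs, have modulus below $M'$. Then $(\Phi-\lambda\Psi)^j/M'^j$ is bounded uniformly in $j$ and $\lambda\in[1/2,1]$. By Bernstein's lemma, $\|e^{t(\Phi-\lambda\Psi)}\|$ is at most a constant times $e^{cM't}$ for $|\lambda|\le3$. The same proof gives $M'\ge\alpha\rho^{7N/12-c}$.

#### 2) An observer attaining the bound

The design passes $\zeta_i$ through a filter whose phase lag is close to $\pi/k$ in the frequency band that interacts with the $k$-th step of the staircase. As in [17], the fractional lag is approximated by first-order sections on a logarithmic grid.

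Let $D=c_2\ln\rho$, where $c_2$ is a sufficiently large absolute constant. For $2\le k\le N$, define
$$L=D+\frac{7\Lambda}{12},\qquad \ell_k=\min\Big\{L,\ D+\frac\Lambda{k+2}+4\ln k\Big\},\qquad \Delta_k=\frac2k-\frac2{k+1}.$$
Put
$$\chi(t)=1_{t\ge0}-e^{-|t|/2},\qquad g(t)=\sum_{k=2}^N\Delta_k\,\chi(t-\ell_k),\qquad \sigma=\frac{e^{-L}}{30}.$$
Note that $|g|\le1$. Divide $[0,L]$ into $n=\lceil5(N+1)L\rceil$ cells $[t_j,t_j+h]$ of equal length. Let $g_j$ be the integral of $g$ over cell $j$, and set
$$p_j=e^{-t_j},\qquad \gamma_j=p_j(e^{g_j}-1),\qquad b_j=|\gamma_j|^{1/2},\qquad \tilde b_j=\operatorname{sgn}(\gamma_j)\,b_j .$$
With $\zeta_i$ as in (3) and states $w_{ij}\in\mathbb R^q$, the observer is
$$\begin{aligned}
\dot\eta_i&=S\eta_i+\mu\Big(\zeta_i+\sum_{j=1}^n\tilde b_jw_{ij}\Big),\\
\dot w_{ij}&=\big(S-\mu(\sigma+p_j)I\big)w_{ij}+\mu b_j\Big(\zeta_i+\sum_{l<j}\tilde b_lw_{il}\Big).
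\end{aligned} \tag{11}$$
Only $\eta_i$ is transmitted, and $n=O(N^2\ln\rho)$.

**Theorem 3.** *Observer (11) has gain at most $\|S\|+8\mu$. On every admissible graph, all poles of its error system have real part below $\alpha-\mu\sigma$. In particular, it is valid for $\mu=\alpha/\sigma$, and $M_{\rm u}\le\|S\|+\alpha\rho^{7N/12+c}$.*

*Proof.* Write (11) as (4) with $\Phi=I\otimes S+\mu\Phi_0\otimes I$, $\Psi=\mu\Psi_0\otimes I$ and $J=R^T=\mathbf e_1\otimes I$. Since $|g_j|\le h$,
$$\sum_j|\gamma_j|\le\frac{e^h-1}{1-e^{-h}}\le2 .$$
Hence $\|\Phi_0\|\le4+\sqrt2$ and $\|\Psi_0\|\le\sqrt3$, which proves the gain bound.

It suffices to show that $\Phi_0-\lambda\Psi_0$ has no eigenvalue $s$ with $\operatorname{Re}s\ge-\sigma$ when $\lambda=re^{\mathrm i\theta}\in\Sigma$. Suppose it has one, and put $z=s+\sigma$. Eliminating the filter states gives
$$-\lambda=\frac{z-\sigma}{K(z)},\qquad K(z)=\prod_{j=1}^n\frac{z+p_je^{g_j}}{z+p_j},\qquad \operatorname{Re}z\ge0. \tag{12}$$
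Let $\ell=-\ln|z|\in(-\infty,\infty]$.

*Step 1: an integral formula.* Put $f(t)=1/(1+ze^t)$. Its total variation is at most $\pi/2$. The $j$-th factor of $K$ has logarithm $\int_{t_j-g_j}^{t_j}f\,dt$. Compare both this integral and the integral of $gf$ over cell $j$ with $g_jf(t_j)$. Summing the errors gives
$$\Big|\ln K(z)-\int_0^Lgf\,dt\Big|\le\frac{3\pi h}2\le\frac1{N+1}. \tag{13}$$

*Step 2: the modulus.* Let $\hat\ell=\min\{\ell,L\}$. One has $|f(t)-1_{t<\ell}|\le e^{-|t-\ell|}$ and $|z-\sigma|\le2e^{-\hat\ell}$. By (12) and (13),
$$-\ln r\ge\hat\ell+\sum_{j=2}^N\Delta_j(\hat\ell-\ell_j)_+-8 .$$
Fix $k\in\{2,\dots,N\}$ and keep only the terms with $j\ge k$. Use
$$\sum_{j=k}^N\Delta_j=\frac2k-\frac2{N+1},\qquad \sum_{j\ge k}\frac{\Delta_j}{j+2}=\frac1{k(k+1)},\qquad \sum_{j\ge2}\Delta_j\ln j<\infty,$$
together with $\hat\ell-D\le7\Lambda/12$. The result is
$$-\ln r\ge D-c\ln\rho+\frac\Lambda{k+1}+\Big(1+\frac2k\Big)\Big(\hat\ell-D-\frac\Lambda{k+2}\Big). \tag{14}$$

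If $\ell\ge L$, then (14) with $k=2$ gives $-\ln r\ge\Lambda+D-c\ln\rho$. For large $c_2$, this contradicts Lemma 2(c). Thus $\ell<L$.

If $\ell_k\le\ell$, the last bracket in (14) equals $\ell-\ell_k+4\ln k$. Insert (14) into (6) and use $\Delta_k\ge k^{-2}$. For large $c_2$, this yields
$$\pi-|\theta|\ge\frac\pi2+\frac\pi k-\frac\pi4\Delta_ke^{-(\ell-\ell_k)/2}\qquad\text{whenever }\ell_k\le\ell. \tag{15}$$

*Step 3: the phase.* By conjugation, assume $\psi=\arg z\in[0,\pi/2]$. Let $\kappa(t)=1/(\pi\cosh t)$, a probability density. Then
$$0\le-\operatorname{Im}f(t)=\frac{\sin\psi}{2\cosh(t-\ell)+2\cos\psi}\le\frac\pi2\kappa(\ell-t),$$
and the integral of $-\operatorname{Im}f$ over $\mathbb R$ is $\psi$. Since $1+g1_{[0,L]}\ge0$, it follows that
$$0\le\psi-\operatorname{Im}\int_0^Lgf\,dt\le\frac\pi2+\frac\pi2\int_0^Lg(t)\kappa(\ell-t)\,dt. \tag{16}$$

To estimate the last integral, note that
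$$\int_{\mathbb R}e^{-|t|/2}\kappa(t)\,dt=\frac8\pi\Big(\frac13-\frac17+\frac1{11}-\frac1{15}+\cdots\Big)>\frac12 .$$
The convolution of $e^{-|t|/2}$ with $\kappa$ is therefore at least $\frac12e^{-|t|/2}$. For $t<0$, one also has $\int_{-\infty}^t\kappa=\frac2\pi\arctan e^t\le\frac12e^{t/2}$. Hence
$$(\chi*\kappa)(t)\le1_{t\ge0}\big(1-\tfrac12e^{-t/2}\big). \tag{17}$$

It remains to control the two tails outside $[0,L]$. For $t\le0$, use $\ell_k\ge D+\Lambda/(k+2)$ to obtain, for large $c_2$,
$$-g(t)\le e^{-D/2}\sum_{k\ge2}\Delta_ke^{-\Lambda/(2k+4)}\le e^{-D/2}\int_0^1e^{-\Lambda x/8}dx\le\frac2{\pi(N+1)} .$$
For $t\ge L$, one has $g(t)\ge\frac13(1-e^{-(t-L)/2})$ and $\kappa(\ell-t)\ge e^{\ell-t}/\pi$. Thus
$$\frac\pi2\int_L^\infty g(t)\kappa(\ell-t)\,dt\ge\frac{e^{\ell-L}}{18}\ge|\arg(1-\sigma/z)| .$$

Combining these estimates with (12), (13), (16) and (17) shows that $-\lambda$ has an argument $\varphi$ with
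$$-\frac\pi2<\varphi\le\frac\pi2+\frac2{N+1}+\frac\pi2\sum_{j:\,\ell_j\le\ell}\Delta_j\big(1-\tfrac12e^{-(\ell-\ell_j)/2}\big).$$
Every argument of $-\lambda$ has absolute value at least $\pi-|\theta|$. If the sum is empty, this contradicts the first bound in Theorem 1(a). Otherwise, let $k$ be its smallest index. Then
$$|\varphi|\le\frac\pi2+\frac\pi k-\frac\pi4\Delta_ke^{-(\ell-\ell_k)/2}-\frac{\pi-2}{N+1},$$
which contradicts (15). ∎

#### 3) Cooperative output regulation and consensus filters

Suppose follower $i$ has exact data satisfying $Z_i=A_iX_i+B_iU_i$ and $Y_i=C_iX_i+D_iU_i$, with $E_i$ and $F_i$ known. In [2], such matrices are formed from coefficients in an orthogonal polynomial basis. The data conditions and local gains below are those of [2].

**Corollary 1.** *Suppose that $Z_iX_i^+$ is Hurwitz for some right inverse $X_i^+$, and that*
$$Z_i\Theta_i=X_i\Theta_iS-E_i,\qquad Y_i\Theta_i=-F_i$$
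*has a solution $\Theta_i$. Put $K_{1i}=U_iX_i^+$ and $K_{2i}=(U_i-K_{1i}X_i)\Theta_i$. Use $u_i=K_{1i}x_i+K_{2i}\eta_i$ with observer (11) and $\mu=\alpha/\sigma$. Then, for every model consistent with the data and every admissible graph, the closed loop is exponentially stable when $v=0$, and $e_i\to0$ for every $v$.*

*Proof.* One has $A_i+B_iK_{1i}=Z_iX_i^+$. With $\tilde x_i=x_i-X_i\Theta_iv$, substitution in (2) gives
$$\dot{\tilde x}_i=Z_iX_i^+\tilde x_i+B_iK_{2i}(\eta_i-v),\qquad e_i=(C_i+D_iK_{1i})\tilde x_i+D_iK_{2i}(\eta_i-v).$$
Theorem 3 completes the proof. ∎

A polynomial consensus filter uses $j$ communication rounds to multiply the error by $p(H)$, where $\deg p\le j$ and $p(0)=1$. The plain iteration $p(\lambda)=(1-\lambda)^j$ has worst-case rate of order $\rho^{-N}$ per round, by the proof of Lemma 2(c).

**Corollary 2.** *The best rate of polynomial filters over admissible graphs is*
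$$\lim_{j\to\infty}-\frac1j\ln\min_{\deg p\le j,\ p(0)=1}\ \max_{\lambda\in\Sigma}|p(\lambda)|=\rho^{-7N/12+O(1)} .$$

*Proof.* The limit exists by submultiplicativity. Bernstein's lemma and (1) give $0\le\ln\max_\Sigma|p|+cj\omega_{\mathcal E}$, so (10) bounds the rate from above.

Conversely, let $f_t(\lambda)=\mathbf e_1^Te^{t(\Phi_0-\lambda\Psi_0)}\mathbf e_1$, so that $f_t(0)=1$. By the proof of Theorem 3 and compactness, $e^{\sigma t}f_t$ is uniformly bounded on $\Sigma$. Also, $|f_t|\le e^{32t}$ on $|\lambda|=4$. Its Taylor polynomial of degree $\lceil50t\rceil$ therefore approximates it within $e^{-t}$ on $|\lambda|\le2$. The rate is at least $\sigma/50$. ∎

### C. Labeled Observers

#### 1) The lower bound

With labels, (5) no longer splits into eigenmodes. It remains invariant under diagonal similarity of $H$. The proof uses such a similarity, a Doob transform, to turn a very weak link to the leader into admissible links.

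**Theorem 4.** *If $\rho\ge4$, every valid linear observer has gain $M\ge\alpha\rho^{(N-1)/2}/20$.*

*Proof.* Let follower $i<N$ listen to $i+1$ with weight $\varepsilon$. Let follower $i\ge2$ listen to follower $1$ with weight $1-\varepsilon$. Denote this leaderless Laplacian by $H_0$, and put
$$H(\lambda)=H_0+\lambda\mathbf e_1\mathbf e_1^T,\qquad \mathcal E=[\varepsilon^{N-1/2},\varepsilon^{1/2}].$$
For $\lambda\in\mathcal E$, choose $j\in\{2,\dots,N\}$ such that $\tau=\lambda\varepsilon^{1-j}$ lies in $[\varepsilon^{1/2},\varepsilon^{-1/2}]$. Define
$$x_1=1,\qquad x_i=1+\lambda\varepsilon^{1-\min\{i,j\}}\quad(i\ge2).$$
Then $(H(\lambda)x)_i$ equals $0$ for $i<j$ and $(1-\varepsilon)\tau$ for $i\ge j$.

Let $X=\operatorname{diag}(x_i)$. The matrix $X^{-1}H(\lambda)X$ has diagonal entries at most one and is the follower block of a graph with the following weights.

- Follower $i<N$ listens to $i+1$ with weight $\varepsilon x_{i+1}/x_i\ge\varepsilon$.
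- Follower $i\ge2$ listens to follower $1$ with weight at least $(1-\varepsilon)/(1+\tau)$.
- Follower $i\ge j$ listens to the leader with weight $(1-\varepsilon)\tau/(1+\tau)$.

The last two quantities are at least $\sqrt\varepsilon(1-\sqrt\varepsilon)\ge\varepsilon$, because $\rho\ge4$. This graph is therefore admissible. Multiplying $\tilde\xi_i$ by $x_i$ maps its solutions of (5) onto those for $H(\lambda)$, so Lemma 4 applies. Lemma 3 with $Y=(N-\frac12)\ln\rho-1$ gives $\omega_{\mathcal E}\le2\sqrt e\,\rho^{-(N-1)/2}$. ∎

#### 2) The upper bound

Labels allow the followers to carry out Gaussian elimination. The pivots are real, so each can be inverted with Chebyshev acceleration.

**Theorem 5.** *For fixed $\rho\ge2$, one has $M_{\rm l}\le\|S\|+\alpha\rho^{N/2+o(N)}$ as $N\to\infty$.*

*Proof.* Fix an integer $k\ge1$, and let $N\ge k$ and $m=\lfloor N/(k+1)\rfloor$.

*Step 1: programs.* A register is a vector in $\mathbb R^N$ whose $i$-th entry is stored by follower $i$. One register holds the estimation error, and the others are scratch registers. An instruction is
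$$x\leftarrow x+Qy\qquad\text{or}\qquad x\leftarrow x+QHy,$$
where $x$ and $y$ are distinct registers and $Q$ is diagonal with $\|Q\|\le1$. The error register may be read only by the second type.

A matrix function $A(H)$ has *cost* $T$ if a graph-independent list of $T$ instructions adds $A(H)y$ to $x$, using fresh scratch registers initialized to zero. Costs add under sums and products. A polynomial in $A(H)$ of degree $d\ge1$, with coefficients bounded by $c^d$, has cost $O(d)(T+1)$. To see this, apply Horner's rule to the polynomial divided by $c^d$, and then double $O(d)$ times.

*Step 2: exact elimination.* Let $i_1,\dots,i_k$ be distinct followers, and let $\mathcal C$ contain the others. Let $W_l$ be the inverse of the principal submatrix of $H$ on $\mathcal C\cup\{i_1,\dots,i_l\}$, padded with zeros. Then $0\le W_l\le W_k=H^{-1}$. With $i=i_l$, block inversion gives
$$\begin{aligned}
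s_l&=(H-PW_{l-1}P)_{ii}\in(0,1],\\
W_l&=W_{l-1}+s_l^{-1}(I+W_{l-1}P)\,\mathbf e_i\mathbf e_i^T\,(I+PW_{l-1}).
\end{aligned} \tag{18}$$
The determinant of $H_{\mathcal{CC}}$ is a product of pivots of the same kind, so it is at most one. The matrix-tree theorem gives $\det H\ge\varepsilon^N$, as observed in [2]. Hence $\prod_ls_l\ge\varepsilon^N$.

A *guess* consists of $i_1,\dots,i_k$ and positive integers $n_1,\dots,n_k$ with sum at most $N+k$. There are $\Gamma\le(2N)^{2k}$ guesses. Call a guess *correct* if its followers form a set $\mathcal B$ as in Lemma 2(b) and $s_l\ge\varepsilon^{n_l}$ for all $l$. Every admissible graph has a correct guess: enlarge $\mathcal B$ to $k$ members and take $n_l=\lfloor\log_\rho(1/s_l)\rfloor+1$.

*Step 3: approximate elimination.* Let $\vartheta\in(0,1/2)$ be an accuracy parameter. With $a=\varepsilon^{n_l}$ and Chebyshev polynomials $\mathsf T_d$, define a polynomial $\phi_l$ by
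$$1-s\phi_l(s)=\left[\frac{\mathsf T_d\big((1+a-2s)/(1-a)\big)}{\mathsf T_d\big((1+a)/(1-a)\big)}\right]^2 .$$
The right side lies in $[0,1]$ on $[0,1]$ and is at most $4e^{-4d\sqrt a}$ on $[a,1]$. Choose $d=O(\rho^{n_l/2}\ln(1/\vartheta))$ so that the latter bound is at most $\vartheta$. By Bernstein's lemma, the coefficients of $\phi_l$ are bounded by $c^d$.

Let $\tilde W_0$ be the sum of the first $\lceil2\rho^m\ln(1/\vartheta)\rceil$ terms of $\sum_jP_{\mathcal{CC}}^j$, padded with zeros. Define $\tilde s_l$ and $\tilde W_l$ by (18), with $\phi_l(\tilde s_l)$ in place of $s_l^{-1}$. The matrix $\tilde s_l\mathbf e_i\mathbf e_i^T$ is $H-P\tilde W_{l-1}P$ multiplied on both sides by the diagonal matrix $\mathbf e_i\mathbf e_i^T$. Step 1 therefore bounds the cost of $\tilde W_k$ by
$$\big(c\ln(1/\vartheta)\big)^{k+1}\rho^{m+(N+k)/2}.$$

For every guess, correct or not, induction gives
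$$s_l\le\tilde s_l\le1,\qquad 0\le\phi_l(\tilde s_l)\le s_l^{-1},\qquad 0\le\tilde W_l\le W_l .$$
By Lemma 2(a), it follows that $\|I-\tilde W_kH\|_\infty\le1+4\rho^N$.

For a correct guess, $\|W_0-\tilde W_0\|_\infty\le4\vartheta\rho^N$, and
$$|s_l^{-1}-\phi_l(\tilde s_l)|\le(\tilde s_l-s_l)s_l^{-2}+\vartheta s_l^{-1}.$$
Since $s_l^{-1}$ and $\|W_l\|_\infty$ are at most $2\rho^N$, each of the $k$ steps enlarges the error bound by at most a factor $\rho^{cN}$. Thus $\|I-\tilde W_kH\|_\infty\le\vartheta\rho^{ckN}$.

Now multiply the error register by $I-\tilde W_kH$ for each guess in turn. Choose $\ln(1/\vartheta)=c(\Gamma+k)\Lambda$ with $c$ large. The correct guess then outweighs all the others, and the product has maximum norm at most $1/8$. The whole program has
$$T\le N^{c(k,\rho)}\rho^{N/2+N/(k+1)}$$
instructions, where $c(k,\rho)$ does not depend on $N$.

*Step 4: realization.* Each instruction is the time-one flow of $\dot x=Qy$ or $\dot x=QHy$. Follower $i$ stores $\eta_i$ in place of the error, while the leader holds $v$ in this register and zero in all others. The entries of $-Hy$ are then diffusive coupling signals. These flows have the form (4) with $S=0$ and gain at most one.

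After the $T$ instructions, let all scratch registers decay by $\dot x=-x$ for $6T$ time units. Repeat periodically. The program has maximum norm at most $3^T$ on the full state. Consequently, one period contracts the norm
$$\max\{\|\text{error}\|_\infty,\ 8\cdot3^T\|\text{scratch}\|_\infty\}$$
by the factor $1/4$, since $9^{T+1}e^{-6T}\le1/4$.

Finally, make all entries $\mathbb R^q$-valued, run the scheme at speed $7\alpha T$, and add $S$ to the dynamics of each entry. A period now lasts $1/\alpha$, and its error map has spectral radius at most $e/4<1$. This observer is valid and has gain at most $\|S\|+7\alpha T$. Since $k$ is arbitrary, the theorem follows. ∎

**Remark 3.** The observer of Theorem 5 uses a common clock and exponentially many states. Its purpose is to show that the exponent in Theorem 4 is exact.

## V. EXAMPLES

The simulation in [2] has $N=4$, $\varepsilon_1=2$, $\varepsilon_2=4$ and $\alpha=1$, and its design rule requires $\mu>128$. After undoing the scaling, Lemma 2(c) shows that $\mu>8$ suffices for observer (3) on every admissible graph, whereas $\mu\le4$ does not.

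The table shows how the exponent $7/12$ arises for large $N$. Each range of eigenvalue moduli contributes its length times the local exponent $\beta$.

| Range of $\ln(1/\lvert\lambda\rvert)/\Lambda$ | Limiting largest argument | $\beta$ | Contribution |
|---|---|---|---|
| $(1/3,\,1)$ | $0$ | $1/2$ | $1/3$ |
| $(1/4,\,1/3)$ | $\pi/6$ | $3/5$ | $1/20$ |
| $(1/5,\,1/4)$ | $\pi/4$ | $2/3$ | $1/30$ |
| $(\frac1{k+1},\,\frac1k)$, $k\ge5$ | $\frac\pi2-\frac\pi k$ | $\frac k{k+2}$ | $\frac1{(k+1)(k+2)}$ |
| Total | | | $7/12$ |

The absolute constants in Theorems 1–3 have not been optimized. The advantage of (11) over (3) is established for large $N$, and no claim is made about small networks.

## VI. CONCLUSION

For an exponentially unstable leader and a fixed unknown admissible network, the optimal gain of a linear observer grows as a power of $\rho^N$. For $\rho\ge2$, this power is $1$ with static coupling and $7/12$ with identical dynamic observers. For fixed $\rho\ge4$, it is $1/2$ with labeled observers. A subexponential gain therefore requires leaving the class of Definition 1, for example through nonlinear adaptation or graph-dependent coefficients. Switching networks, noisy measurements and the labeled lower bound for $2\le\rho<4$ are not treated here.
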